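\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\halt}{\emptyset'}
\newcommand{\uh}{{\upharpoonright}}
\title[Growth Rates and Turing Degrees of Utility Functions]{Growth Rates and Turing Degrees of Utility Functions with Convergent Expected Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}

Suppose that an agent gives each computable environment consistent with its data a probability with a positive computable lower bound. Its expected utilities on untested inputs then diverge whenever the absolute value of its utility function majorizes that of an unbounded computable function (de Blanc, 2007). Uncomputable utilities have been proposed as a way out (de Blanc, 2009). We ask how large such a utility can be, and how uncomputable it has to be.

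For the universal prior we find an exact threshold. Let $b$ be the inverse Busy Beaver function, and let $g$ be computable and nondecreasing. A utility $U\ge g\circ b$ with convergent expected utilities exists iff $\sum_j 2^{-j}g(j)<\infty$, and when one exists it can be chosen of low Turing degree.

An oracle computes an unbounded utility with convergent expected utilities iff it computes a diagonally noncomputable function. If the utility must also be nondecreasing, the halting problem is necessary and sufficient. A Martin-L\"of random oracle computes such a utility tending to infinity iff it is \emph{not} 2-random. These three criteria hold both for the universal prior and when the agent may choose any prior in de Blanc's class.

Finally, for every discrete prior, however uncomputable, we construct a utility that tends to infinity, has convergent expected utilities, and computes neither the halting problem nor any Martin-L\"of random sequence.

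\section{Notation}

We work in the model of de Blanc (2007). Fix a G\"odel numbering $\{\phi_n\}$, a finite set $I$ of tested inputs, and the observed outputs $h(i)$ for $i\in I$. Write $S_I$ for the set of total computable functions that agree with $h$ on $I$. A \emph{prior} is a function $p:H\to[0,1]$ with sum $1$, where $S_I\subseteq H\subseteq\N^\N$. It is \emph{admissible} if some total computable $\bar p:\N\to\mathbb{Q}$ satisfies $0<\bar p(n)\le p(\phi_n)$ whenever $\phi_n\in S_I$. A \emph{utility} is a function $U:\N\to\mathbb{R}$, and input $k$ has expected utility
\begin{equation}\label{eu}
EU(k)=\sum_{f\in H}p(f)U(f(k)).
\end{equation}
Since $H$ is unordered, convergence means absolute convergence. If $p_k(y)$ denotes the probability that $f(k)=y$, the condition is $\sum_y p_k(y)|U(y)|<\infty$.

We identify numbers with binary strings. Let $C$ be plain Kolmogorov complexity; a \emph{program} is an input to the optimal machine that defines $C$. Let $\m$ be the universal discrete semimeasure, and let $\m'$ be its relativization to the halting problem $\halt$. Every nonnegative lower semicomputable function on $\N$ with finite sum is $O(\m)$, and $\m(y)=O(2^{-C(y)})$. For this and other standard background see Downey and Hirschfeldt (2010).

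The \emph{universal prior} has $H=S_I$, with $p(f)$ proportional to $\sum_{\phi_n=f}\m(n)$. It is admissible because $(n+1)^{-2}=O(\m(n))$. For $k\notin I$ it satisfies $p_k=\Theta(\m)$. The upper bound holds because $y\mapsto\sum_{\phi_n(k)=y}\m(n)$ is lower semicomputable and summable. The lower bound holds because from $y$ we can compute an index of the member of $S_I$ that equals $y$ off $I$.

Accordingly, we call $U$ \emph{universally convergent} if
\[
\sum_y\m(y)|U(y)|<\infty .
\]
We call $U$ \emph{admissibly convergent} if \eqref{eu} converges for some admissible prior and some $k\notin I$. The first property implies the second.

Up to scaling, the nonnegative universally convergent utilities are the \emph{sumtests} for $\m$. Lower semicomputable sumtests are bounded, while unbounded upper semicomputable ones exist (Bauwens and Terwijn, 2011). The largest values of the latter have been estimated (Bauwens, 2013). Our concern is with Turing degrees, and with growth at every output.

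Define the Busy Beaver function and its inverse by
\[
B(j)=\max\{y:C(y)\le j\},\qquad b(y)=\min\{j:y\le B(j)\},
\]
with $\max\emptyset=-1$. Then $b(y)>j$ iff $y>B(j)$, and $b(y)\le C(y)$.

An oracle $X$ \emph{computes} $U$ if it computes each $U(y)$ to any requested precision. It is \emph{low} if $X'\le_T\halt$. A total function $F$ is \emph{diagonally noncomputable} (DNC) if $F(n)\ne\phi_n(n)$ whenever the latter is defined. \emph{Random} means Martin-L\"of random for the fair-coin measure $\lambda$, and \emph{2-random} means random relative to $\halt$. We write $X\uh j$ for the first $j$ bits of $X$, and $[P]$ for the truth value of $P$.

We use four published results.
\begin{enumerate}
\item[(F1)] If $t:2^\N\to[0,\infty]$ is lower semicomputable and $\int t\,d\lambda<\infty$, then $t(X)<\infty$ for every random $X$. Also, $X$ is 2-random iff $\sup_j2^j\m'(X\uh j)<\infty$. These are the integral test and the relativized Levin--Schnorr theorem.
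\item[(F2)] There is a low random $Z$ with a computable approximation $(Z_s)$ in which $Z_s\uh j$ changes $o(2^j)$ times (Figueira, Hirschfeldt, Miller, Ng and Nies, 2015).
\item[(F3)] $X$ computes a DNC function iff it computes a function $F$ with $C(F(j))\ge j$ for all $j$ (Kjos-Hanssen, Merkle and Stephan, 2011, Theorem 2.7).
\item[(F4)] Given a rational $\varepsilon>0$ and an index for a uniformly effectively open sequence of sets $O_y$ of measure at most $\varepsilon$, one can compute an index for a $\halt$-effectively open set of measure at most $2\varepsilon$ that contains $\bigcup_N\bigcap_{y\ge N}O_y$ (Conidis, 2012; see Bienvenu, Muchnik, Shen and Vereshchagin, 2012, Theorem 6).
\end{enumerate}

\section{Proof of the Growth Threshold}

Consider the St.\ Petersburg lottery that pays $B(j)$ with probability proportional to $2^{-j}$. We show that, on utilities of the form $g\circ b$, the universal prior obeys the convergence test that this lottery suggests.

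It is known that $\sum_{y>B(j)}\m(y)=O(2^{-j})$, and that this tail falls below $2^{-j}/j$ for infinitely many $j$ (Andreev, 2016, Theorems 1 and 2). The first fact gives convergence of $g\circ b$ in part (b) below, so the new point there is the low degree. The second fact shows that part (a) cannot be proved by comparing the tails term by term.

\begin{theorem}\label{growth}
Let $g:\N\to\N$ be computable and nondecreasing.
\begin{enumerate}
\item[(a)] Suppose $\sum_j2^{-j}g(j)=\infty$. If $|U(y)|\ge g(b(y))$ for all $y$ in some infinite computable set $D$, then $U$ is not universally convergent.
\item[(b)] Suppose $\sum_j2^{-j}g(j)<\infty$. Then there is a universally convergent $U:\N\to\N$ of low Turing degree with $U(y)\ge g(b(y))$ for all $y$. One low oracle serves for all such $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta_j=g(j+1)-g(j)$. Then
\begin{equation}\label{parts}
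g(b(y))=g(0)+\sum_j\Delta_j\,[y>B(j)],\qquad
\sum_j2^{-j}g(j)=2g(0)+\sum_j2^{-j}\Delta_j .
\end{equation}

(a) We place small weights on ever larger outputs, as in the games of G\'acs and Andreev (see Andreev, 2016). An average over time will show that the approximations to $B$ change too seldom to keep overtaking these weights.

Let $B_s(j)$ be the largest output produced within $s$ steps by a program of length at most $j$, or $-1$ if there is none. It is nondecreasing in $s$, changes fewer than $2^{j+1}$ times, and eventually equals $B(j)$.

For each $r\ge1$ run the following procedure. Find $J$ with $\sum_{j<J}2^{-j}\Delta_j>16\cdot4^r$, and set
\[
N=2^{J+1},\qquad s_0=0,\qquad V_s(y)=\sum_{j<J}\Delta_j\,[y>B_s(j)].
\]
In round $i=1,\dots,N$, choose $y_i\in D$ larger than $y_1,\dots,y_{i-1}$ and larger than $B_{s_{i-1}}(j)$ for all $j<J$. Then search for $s_i>s_{i-1}$ with
\begin{equation}\label{wait}
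\sum_{l\le i}V_{s_i}(y_l)\le4^rN .
\end{equation}

We claim that one of these searches never ends. Assume that all $N$ of them end, and fix $j<J$. Call round $l$ \emph{quiet} if $B_{s_{l-1}}(j)=B_{s_l}(j)$. Fewer than $2^{j+1}\le N/2$ rounds fail to be quiet. The quiet rounds therefore form at most $2^{j+1}$ blocks of consecutive rounds, of total length at least $N/2$. If $l\le i$ lie in the same block, then
\[
y_l>B_{s_{l-1}}(j)=B_{s_i}(j).
\]
A block of length $L$ contains at least $L^2/2$ such pairs $(l,i)$. By the Cauchy--Schwarz inequality, the total number of pairs is at least
\[
\frac12\cdot\frac{(N/2)^2}{2^{j+1}}=\frac{2^{-j}N^2}{16}.
\]
Multiplying by $\Delta_j$ and summing over $j<J$ gives
\[
\sum_{i\le N}\sum_{l\le i}V_{s_i}(y_l)\ge\frac{N^2}{16}\sum_{j<J}2^{-j}\Delta_j>4^rN^2 .
\]
This contradicts \eqref{wait} and proves the claim.

Let $i$ be the round whose search never ends. For large $s$ we have $V_s\le g\circ b$ by \eqref{parts}, so $\sum_{l\le i}|U(y_l)|>4^rN$.

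Give weight $2^{-r}/N$ to each output chosen by procedure $r$, and add the weights over all $r$. The result is lower semicomputable and has sum at most $1$. Hence $\m(y_l)\ge c\,2^{-r}/N$, where $c>0$ does not depend on $r$. It follows that $\sum_y\m(y)|U(y)|\ge c\,2^r$ for every $r$.

(b) We reward output $y$ according to how well the $y$th approximation to a low random sequence agrees with that sequence.

Take $Z$ from (F2), and choose $a$ such that $Z_s\uh j$ changes fewer than $2^{j+a}$ times for every $j$. Let $t_j$ be the stage of the last change, or $0$ if there is none. The number of changes, written with exactly $j+a$ bits, lets us compute $j$ and then $t_j$. So $C(t_j)\le j+d$, and hence $t_j\le B(j+d)$, for some constant $d$. Enlarge $d$ so that $C(y)\le y+d$ for all $y$, and define
\[
U(y)=g(d)+\sum_{j\le y}\Delta_{j+d}\,[Z_y\uh j=Z\uh j].
\]
This function is computable from $Z$, so it is low.

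If $j+d<b(y)$, then $j<y$ and $y>B(j+d)\ge t_j$. The $j$th term is then present and equals $\Delta_{j+d}$. Adding these terms gives $U(y)\ge g(b(y))$.

For convergence, consider
\[
t(X)=\sum_y\m(y)\sum_{j\le y}\Delta_{j+d}\,[Z_y\uh j=X\uh j].
\]
This function is lower semicomputable. Its integral is at most $\sum_j2^{-j}\Delta_{j+d}$, which is finite by \eqref{parts}. By (F1), $\sum_y\m(y)U(y)\le g(d)+t(Z)<\infty$.
\end{proof}

For the universal prior, part (a) contains de Blanc's theorem. His hypothesis yields a computable sequence $y_0<y_1<\cdots$ with $|U(y_i)|\ge i+1$. Since $2^{b(y_i)}\le2^{C(y_i)}=O(i+1)$, part (a) applies to a multiple of $U$ with $g(j)=2^j$.

\section{Proof of the Oracle Thresholds}

We first describe the admissibly convergent utilities. The forward direction of the next lemma is de Blanc's argument, restated as a bound on $U$.

\begin{lemma}\label{bound}
$U$ is admissibly convergent iff there is a computable nondecreasing $q:\N\to\N$ with $|U(y)|\le q(C(y))$ for all $y$. In that case one admissible prior makes \eqref{eu} converge for every $k$.
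\end{lemma}

\begin{proof}
Suppose \eqref{eu} converges for an admissible $p$ and some $k\notin I$, and let the integer $M$ bound the absolute values of its terms. From a program $\pi$, compute an index $G(\pi)$ of the function that equals $h$ on $I$ and equals the output of $\pi$ elsewhere. If $\pi$ outputs $y$, then $\phi_{G(\pi)}\in S_I$, so $|U(y)|\le M/\bar p(G(\pi))$. Let $q(j)$ be the largest value of $\lceil M/\bar p(G(\pi))\rceil$ over those $\pi$ with $|\pi|\le j$ and $\bar p(G(\pi))>0$, or $0$ if there are none.

Conversely, given $q$, put $\bar p(n)=2^{-n-1}/(1+q(n))$. On $H=S_I$ let $p(f)$ be proportional to $\sum_{\phi_n=f}\bar p(n)$. The total before normalization is at most $1$, so $p$ is admissible. For fixed $k$ and all large $n$ with $\phi_n\in S_I$, we have $C(\phi_n(k))\le n$, and so $\bar p(n)|U(\phi_n(k))|\le2^{-n-1}$.
\end{proof}

In particular, every function $g\circ b$ in Theorem~\ref{growth} is admissibly convergent. Thus de Blanc's theorem applies to none of them, and Theorem~\ref{growth}(a) does not extend to all admissible priors.

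Lemma~\ref{bound} and (F3) lead quickly to the oracle strength of unbounded utilities.

\begin{theorem}\label{oracle}
The following hold whether ``convergent'' means admissibly convergent or universally convergent.
\begin{enumerate}
\item[(a)] $X$ computes an unbounded convergent utility iff $X$ computes a DNC function.
\item[(b)] $X$ computes an unbounded nondecreasing convergent utility iff $X\ge_T\halt$. The same holds if, in place of monotonicity, we require the preference relation $U(y)\le U(z)$ to be decidable without an oracle.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove necessity for admissible convergence and sufficiency for universal convergence. For necessity, take $q$ from Lemma~\ref{bound}.

(a) If $U$ is unbounded, $X$ can search for $F(j)$ with $|U(F(j))|>q(j)$. Then $C(F(j))>j$, and (F3) applies.

Conversely, take $F$ from (F3). Since $F(j)\to\infty$, the oracle can select among its values a sequence $y_0<y_1<\cdots$ with $C(y_j)\ge2j$. Define
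\begin{equation}\label{spikes}
W(y_j)=2^j,\qquad W(y)=0\ \text{ for all other }y .
\end{equation}
Then $X$ computes $W$, and $\sum_y\m(y)W(y)=O(\sum_j4^{-j}2^j)<\infty$.

(b) Replacing $U$ by $-U$ if necessary in the decidable case, assume that $U$ is unbounded above. In both cases we can compute from $t$, without an oracle, an element $x_t$ of $\{0,\dots,t\}$ that maximizes $U$. The sequence $U(x_t)$ is nondecreasing and unbounded.

If $\phi_e(e)$ halts in exactly $t$ steps, then $C(x_t)\le e+c$ for a constant $c$, so $U(x_t)\le q(e+c)$. Using $X$, find $t^*$ with $U(x_{t^*})>q(e+c)$. Then $\phi_e(e)$ halts within $t^*$ steps or not at all.

Conversely, $\halt$ computes the strictly increasing utility $b(y)-2^{-y}$. It is universally convergent by Theorem~\ref{growth}(b) with $g(j)=j$.
\end{proof}

\section{Proof of the Criteria for Utilities Tending to Infinity}

The utility \eqref{spikes} vanishes except on a selected sequence of outputs. Call $U$ \emph{proper} if $|U(y)|\to\infty$ as $y\to\infty$. Theorem~\ref{growth}(b) shows that a proper convergent utility need not compute $\halt$. We now look at which oracles can produce one.

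The next lemma converts divergence under $\m'$ into properness. It approximates $\m'$ by computable lotteries, as in Theorem 2 of Bienvenu, Muchnik, Shen and Vereshchagin (2012). Bauwens (2013) used that theorem to bound sumtests from above.

\begin{lemma}\label{transfer}
Suppose $X$ computes $W:\N\to\N$ with $\sum_z\m(z)W(z)<\infty$ and $\sum_z\m'(z)W(z)=\infty$. Then $X$ computes a nonnegative proper universally convergent utility.
\end{lemma}

\begin{proof}
There is a $\halt$-computable sequence of pairs $(z_i,a_i)\in\N\times\mathbb{Q}_{\ge0}$ with $\m'(z)=\sum_{z_i=z}a_i$. By the limit lemma, there are computable pairs $(z_{i,y},a_{i,y})\in\N\times\mathbb{Q}_{\ge0}$ that, for each $i$, equal $(z_i,a_i)$ for all large $y$. Let $\ell(y)$ be the largest $\ell\le y$ with $\sum_{i<\ell}a_{i,y}\le1$. Since $\sum_ia_i\le1$, we have $\ell(y)\to\infty$. Define the $X$-computable utility
\[
U(y)=\sum_{i<\ell(y)}a_{i,y}W(z_{i,y}).
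\]
Every partial sum of the divergent series $\sum_ia_iW(z_i)$ is at most $\liminf_yU(y)$, so $U$ is proper.

Now put
\[
\rho(z)=\sum_y\m(y)\sum_{i<\ell(y)}a_{i,y}\,[z_{i,y}=z].
\]
This function is lower semicomputable with sum at most $1$, so $\rho=O(\m)$. Therefore $\sum_y\m(y)U(y)=\sum_z\rho(z)W(z)<\infty$.
\end{proof}

\begin{theorem}\label{delta}
Suppose $X$ computes no function that is DNC relative to $\halt$, as is the case when $X\le_T\halt$. Then $X$ computes a proper universally convergent utility iff it computes a DNC function.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{oracle}(a). For sufficiency, take $W$ from \eqref{spikes}. If $\sum_z\m'(z)W(z)$ were finite, we would have $\m'(y_j)=O(2^{-j})$. But $\m'(\phi^{\halt}_j(j))\ge c(j+1)^{-2}$ whenever $\phi^{\halt}_j(j)$ is defined, for a constant $c>0$. A finite modification of $j\mapsto y_j$ would then be DNC relative to $\halt$. So the sum is infinite, and Lemma~\ref{transfer} applies.
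\end{proof}

Every random oracle computes a DNC function, but the next theorem shows that almost none computes a proper convergent utility. Its closest relative is the fact that $X$ fails to be 2-random iff $j-C(X\uh j)\to\infty$ (Miller, 2004; Nies, Stephan and Terwijn, 2005). That fact concerns one particular function, whereas we must exclude every utility that $X$ can compute.

\begin{theorem}\label{random}
For a random $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is not 2-random.
\item[(ii)] $X$ computes a proper universally convergent utility.
\item[(iii)] $X$ computes a proper admissibly convergent utility.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and define
\begin{equation}\label{prefix}
W(z)=2^{|z|}\,[z\text{ is a prefix of }X].
\end{equation}
The lower semicomputable function $Y\mapsto\sum_j2^j\m(Y\uh j)$ has integral at most $1$. So $\sum_z\m(z)W(z)<\infty$ by (F1); this is the ample excess lemma (Miller and Yu, 2008). The terms of $\sum_z\m'(z)W(z)$ are unbounded, again by (F1). Lemma~\ref{transfer} gives (ii), and (ii) implies (iii).

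Assume (iii), with utility $U$, and take $q$ from Lemma~\ref{bound}. Choose an oracle machine $\Phi$ such that $\Phi^X(y)$ is a natural number between $|U(y)|-2$ and $|U(y)|$ for every $y$. The sets
\[
O_{r,y}=\{Y:\Phi^Y(y)\text{ halts with a value greater than }q(2r)\}
\]
are uniformly effectively open. For each $r$, the oracle $X$ lies in $O_{r,y}$ for all large $y$, but for no $y$ with $C(y)\le2r$.

For each $r\ge1$ run the following procedure, starting from $E=\emptyset$. Search for an output $y$ and a clopen set $L\subseteq O_{r,y}$ with $\lambda(L\setminus E)>2^{-r}$. When they are found, \emph{select} $y$, replace $E$ by $E\cup L$, and repeat.

Fewer than $2^r$ selections occur. The position of a selected $y$ in the list, written with exactly $r$ bits, lets us compute $r$ and then $y$. Hence $C(y)\le r+O(1)$. There is therefore an $r_0$ such that $C(y)\le2r$ for every $y$ selected by a procedure $r\ge r_0$. For these $r$, the oracle $X$ lies outside the final value $E_r$ of $E$.

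The clopen set $E_r$ can be found from $r$ using $\halt$, by asking repeatedly whether another selection occurs. Because the last search fails, the effectively open sets $O_{r,y}\setminus E_r$ all have measure at most $2^{-r}$. For $r\ge r_0$, they contain $X$ for all large $y$. By (F4), we obtain uniformly $\halt$-effectively open sets of measure at most $2^{1-r}$, for $r\ge r_0$, each containing $X$. So $X$ is not 2-random.
\end{proof}

\section{Proof of Existence for Arbitrary Priors}

An admissible prior may itself be highly uncomputable, and its output distributions may have arbitrarily heavy tails. One might expect that such a prior could force every proper utility with convergent expected utilities to compute $\halt$. We show that no prior does this.

The argument uses compactness in the manner of Seetapun's cone avoidance theorem (Seetapun and Slaman, 1995). Combining finitely many weight functions to force a computation to diverge is adapted from work on compression functions (Greenberg, Miller and Nies, 2019).

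A \emph{condition} is a triple $c=(\sigma,r,\mu)$, where the \emph{stem} $\sigma$ is a finite sequence of natural numbers, $r\in\N$, and $\mu:\N\to[0,\infty)$ has finite sum. An \emph{$r$-extension} of $\sigma$ is a finite sequence $\tau\supseteq\sigma$ with $\tau(y)\ge r$ for $|\sigma|\le y<|\tau|$. Its \emph{$\mu$-cost} is
\[
\sum_{|\sigma|\le y<|\tau|}\mu(y)(\tau(y)-r).
\]
Let $T(c)$ be the set of $r$-extensions of $\sigma$ with $\mu$-cost less than $1$. This set contains $\sigma$, and it is closed under taking initial segments that extend $\sigma$. We say that $c'$ \emph{refines} $c$ if $T(c')\subseteq T(c)$. Increasing $\mu$ gives a refinement.

\begin{lemma}\label{raise}
If $\tau\in T(\sigma,r,\mu)$, then $(\sigma,r,\mu)$ has a refinement $(\tau',r+1,\mu')$ in which $\tau'$ properly extends $\tau$.
\end{lemma}

\begin{proof}
Write the cost of $\tau$ as $1-2\delta$, with $\delta>0$. Form $\tau'$ by appending one or more copies of $r$, enough that $\sum_{y\ge|\tau'|}\mu(y)<\delta$. Put $\mu'=\mu/\delta$. Every $\eta\in T(\tau',r+1,\mu')$ is an $r$-extension of $\sigma$, and as such it has $\mu$-cost
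\[
(1-2\delta)+\sum_{|\tau'|\le y<|\eta|}\mu(y)(\eta(y)-r-1)+\sum_{|\tau'|\le y<|\eta|}\mu(y).
\]
Each of the two sums is less than $\delta$.
\end{proof}

Fix a condition $c=(\sigma,r,\mu)$, an oracle machine $\Phi$, and an integer $w\ge\sum_y\mu(y)$. Let $M_w$ be the set of functions $\xi:\N\to[0,\infty)$ with sum at most $w$. Call a pair $(n,v)$ \emph{forceable} if for every $\xi\in M_w$ there is a $\tau\in T(\sigma,r,\xi)$ with $\Phi^\tau(n)=v$. This last equation means that the computation halts with value $v$ and queries only positions below $|\tau|$.

\begin{lemma}\label{force}
\leavevmode
\begin{enumerate}
\item[(a)] The set of forceable pairs is computably enumerable.
\item[(b)] If $(n,v)$ is forceable, then $c$ has a refinement $c'$ with $\Phi^\tau(n)=v$ for all $\tau\in T(c')$.
\item[(c)] If $t\in\N$ and no pair $(n,v)$ with $v<t$ is forceable, then $c$ has a refinement $c'$ such that no $\tau\in T(c')$ makes $\Phi^\tau(n)$ halt with a value below $t$.
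\end{enumerate}
Neither refinement decreases $r$.
\end{lemma}

\begin{proof}
(a) The set $M_w$ is closed in $[0,w]^\N$, so it is compact. For each $r$-extension $\tau$, the functions $\xi$ that give $\tau$ cost less than $1$ form an open set. Hence $(n,v)$ is forceable iff there are finitely many $r$-extensions $\tau_i$, each with $\Phi^{\tau_i}(n)=v$, such that no $\xi\in M_w$ gives all of them cost at least $1$.

For given $\tau_i$, this says that a finite system of linear inequalities with integer coefficients has no solution, which is decidable. The enumeration uses only $\sigma$, $r$, $w$ and $\Phi$; it does not use $\mu$.

(b) Take $\xi=\mu$, and apply Lemma~\ref{raise} to the resulting $\tau$.

(c) For each $v<t$, choose $\xi_v\in M_w$ witnessing that $(n,v)$ is not forceable. Put $c'=(\sigma,r,\mu+\sum_{v<t}\xi_v)$. Then $T(c')$ is contained in $T(c)$ and in each $T(\sigma,r,\xi_v)$.
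\end{proof}

\begin{theorem}\label{any}
Let $p$ be any prior, and let $A$ be any noncomputable set. There is a proper $U:\N\to\N$ such that \eqref{eu} converges for every $k$, and $U$ computes neither $A$ nor any computably bounded DNC function. In particular, $U$ computes no random sequence and no completion of Peano arithmetic.
\end{theorem}

\begin{proof}
Put $\nu=\sum_k2^{-k-1}p_k$, and start from the condition $(\emptyset,0,\nu)$. We refine successively to meet each of the countably many requirements below. After each one, we apply Lemma~\ref{raise} to the current stem.

Let $U$ be the union of the stems. For every condition $c$ that we use, all sufficiently long initial segments of $U$ lie in $T(c)$. Since $r$ tends to infinity along the construction, $U$ is proper. The first condition gives $\sum_y\nu(y)U(y)\le1$, so $EU(k)\le2^{k+1}$ for every $k$.

For each machine $\Phi$, we require $\Phi^U\ne A$. If some pair $(n,1-A(n))$ is forceable, apply Lemma~\ref{force}(b). If for some $n$ neither $(n,0)$ nor $(n,1)$ is forceable, apply Lemma~\ref{force}(c) with $t=2$. One of these cases must hold. Otherwise $A(n)$ would be the unique $v\in\{0,1\}$ with $(n,v)$ forceable, and $A$ would be computable by Lemma~\ref{force}(a).

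For each machine $\Phi$ and each total computable $\beta$, we require that $\Phi^U$ not be a DNC function with $\Phi^U(n)<\beta(n)$ for all $n$. By Lemma~\ref{force}(a) and the recursion theorem, there is an $n$ such that $\phi_n(n)$ searches for a forceable pair $(n,v)$ and outputs the first $v$ that it finds. If the search ends, Lemma~\ref{force}(b) ensures $\Phi^U(n)=\phi_n(n)$. If it does not, Lemma~\ref{force}(c) ensures that $\Phi^U(n)$ is undefined or at least $\beta(n)$.

Finally, if $Y$ is random, then a finite modification of $n\mapsto Y\uh n$ is a computably bounded DNC function. Every completion of Peano arithmetic computes a $\{0,1\}$-valued DNC function.
\end{proof}

\section{Remarks}

Under the universal prior, a utility of order $2^{b(y)}/(b(y)+1)$ has divergent expected utilities, although it majorizes no unbounded computable function. At order $2^{b(y)}/(b(y)+1)^2$ they converge, and a utility of low degree can be at least that large at every output.

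An agent that tosses coins can build an unbounded convergent utility with probability $1$, by using \eqref{prefix}. By Theorem~\ref{random}, its probability of building a proper one is $0$, even if it may choose its admissible prior afterwards.

The growth in Theorem~\ref{growth}(b) cannot be combined with the weakness in Theorem~\ref{any} when the prior is admissible. Suppose that $U\ge g\circ b$ is integer-valued and admissibly convergent, where $g$ is computable, nondecreasing and unbounded. Take $q$ from Lemma~\ref{bound}. Given $n$, compute $j$ with $g(j)>q(n)$. The output $B(j)+1$ has complexity at most $j+c$, for a constant $c$, and utility above $q(n)$. So $U$ can find a program $\pi_n$ of length at most $j+c$ whose output has utility above $q(n)$. That output has complexity above $n$, so $C(\pi_n)\ge n-O(1)$. Since $C(\phi_n(n))=O(\log n)$, a finite modification of $n\mapsto\pi_n$ is a computably bounded DNC function.

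For admissible $p$, the utility of Theorem~\ref{any} computes a DNC function but no computably bounded one. Degrees with this property were first constructed by Ambos-Spies, Kjos-Hanssen, Lempp and Slaman (2004).

We have not characterized all oracles that compute a proper convergent utility, and any such characterization must distinguish our two notions of convergence. Every completion of Peano arithmetic computes a function $f\le C$ with $f(y)\to\infty$ (Kjos-Hanssen, Merkle and Stephan, 2011, Theorem 4.1), and $f$ is admissibly convergent by Lemma~\ref{bound}. On the other hand, Chaitin's $\Omega$ is random relative to some completion $X$ (Downey, Hirschfeldt, Miller and Nies, 2005). For such $X$, the ratio $\m^X/\m$ is bounded on an infinite set, where $\m^X$ is $\m$ relativized to $X$ (Miller, 2009). Every $X$-computable universally convergent $U$ satisfies $\m|U|=O(\m^X)$, so it is not proper.

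For unbounded utilities the answer is complete: \emph{de Blanc's theorem remains true with an $X$-computable lower bound on $|U|$ iff $X$ computes no diagonally noncomputable function.}

\end{document}
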